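# Just above threshold, the coherent Ising machine with Sherrington–Kirkpatrick couplings is rugged at exactly fifth order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherent Ising machine (CIM) searches for low-energy Ising states by descending a soft-spin landscape while a laser gain $a$ is raised. For Sherrington–Kirkpatrick couplings this landscape loses convexity at $a=-2$. Yamamura, Mabuchi and Ganguli predicted that it then stays flat up to $a\approx-0.93$, with subexponentially many local minima, all at the energy density of the global minimum. We determine how far this picture holds at $a=-2+\epsilon$, in the limit $N\to\infty$ followed by $\epsilon\to0$. The energy densities of all local minima agree through order $\epsilon^4$. They do not agree at the next order: the highest local minimum lies $(\frac{8}{135}+\frac{2\sqrt6}{81}+o(1))\epsilon^5$ above the global one. The number of local minima is $\exp[(\frac8{81}+o(1))\epsilon^6N]$, and minima enclosed by extensive barriers already attain this rate. We also find the number at each energy in an explicit upper part of the band. The statements hold with high probability over the couplings, and the proofs are rigorous.

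## I. Introduction

### A. Flatness of the CIM landscape

An analog optimizer is easiest to understand when its landscape has no bad local minima, since any descent then succeeds. Yamamura, Mabuchi and Ganguli [1] proposed that the coherent Ising machine (CIM) passes through such a regime when it is applied to the Sherrington–Kirkpatrick (SK) spin glass. Their replica and cavity calculations give a supersymmetric phase for gains between $-2$ and $a_t\approx-0.93$. In it the landscape is nonconvex, but its critical points are subexponential in number and share one energy density. A phase with subexponentially many minima also appears in the later analysis [2].

We study the beginning of this interval, $a=-2+\epsilon$ with $\epsilon$ small, and prove matching upper and lower bounds on its flatness. The global minimum has energy density about $-\epsilon^2/12$. Every local minimum lies within $O(\epsilon^5)$ of it, which gives a guarantee for any annealing schedule that ends in a local minimum. This guarantee cannot be improved by using local minimality alone. A typical sample has exponentially many local minima at a height of order $\epsilon^5$, behind barriers proportional to $N$. Hence no exactly flat phase adjoins the convex phase.

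Section II states the theorem. Section III writes the complexity of minima as a squared order parameter minus a relative entropy. Section IV uses this to confine all minima to a narrow band. Section V shows by a second moment calculation that the upper part of the band is populated. Section VI locates the global minimum, Section VII assembles the phase diagram, and Section VIII discusses what remains open. The Supplemental Material proves the three propositions that reduce the $N$-spin problem to problems about one or two spins.

### B. Statistical physics context

The closest precedent is the calculation of Bray and Moore [3] for the Thouless–Anderson–Palmer (TAP) equations of the SK model. They found a complexity that grows as the sixth power of the distance to the critical temperature. They also found that the mean number of solutions is typical only above a certain free energy. We prove both the sixth-power law and typicality in an upper energy range, for the minima of the CIM. Recent nonrigorous work on related counting problems includes [4].

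Rigorous Kac–Rice calculations often give only the *mean* number of critical points, as for spherical models [5], the TAP free energy [6], and models without rotational invariance [7, 8]. A mean can be dominated by rare samples. Typical counts are known for pure and nearly pure spherical models [9, 10] and for single-flip stable Ising states [11]. We know of no earlier proof of a typical count for the CIM. The difficulty near threshold is that the model is almost quadratic. Pairs of minima at all overlaps contribute equally to the second moment until order $\epsilon^6$.

We borrow several ideas. The cavity field, the order parameter $A$ and the Gaussian softening of the gradient constraint come from [1]. Amplifying a second moment bound by concentration goes back to Frieze [12]. Celentano [13] used the Sudakov–Fernique inequality to prove local convexity of the TAP free energy. For the global minimum we use Panchenko's Parisi formula for general spins [14], in the martingale form of Mourrat [15], with a trial martingale of the kind used in [16].

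## II. The CIM near its convexity threshold

### A. The model

The energy of $\mathbf x\in\mathbb R^N$ is
$$E_{\rm tot}(\mathbf x)=\sum_iE_I(x_i)+\tfrac12\mathbf x^TJ\mathbf x,\qquad E_I(x)=\tfrac14x^4-\tfrac a2x^2 .$$
The matrix $J$ is symmetric, with independent centered Gaussian entries of variance $1/N$ off the diagonal and $2/N$ on it. We put
$$a=-2+\epsilon,\qquad \kappa=\epsilon/3,\qquad 0<\epsilon<1/2 .$$

We write $\langle\cdot\rangle$ for the average over sites, $Z$ for a standard normal variable, and $H_j$ for the monic Hermite polynomials. "With high probability" (w.h.p.) and $o_N$ refer to $N\to\infty$ at fixed $\epsilon$. In the main text, $O$ and $o$ refer to $\epsilon\to0$.

At a critical point, $E_{\rm tot}/N=-\langle x^4\rangle/4$. We therefore assign to an amplitude law $\mu$ the energy $e(\mu)=-\mathbb E_\mu x^4/4$.

### B. The supersymmetric energy

For $t$ near $1$, set
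$$b=-a-t,\qquad \phi(h)=\max_x\left(hx-\tfrac b2x^2-\tfrac14x^4\right),\qquad \mathcal R(p,t)=\tfrac12pt-\mathbb E\phi(\sqrt pZ).$$
We have $0<\phi''\le1/b$, all higher derivatives are bounded, and
$$\phi'(h)=h/b-h^3/b^4+O(|h|^5).\tag{1}$$
This expansion may be differentiated. Also $\partial_p\mathcal R=-\Phi_1/2$ and $\partial_t\mathcal R=-p\Phi_2/2$, where
$$\Phi_1=\mathbb E\phi''(\sqrt pZ)-t,\qquad \Phi_2=p^{-1}\mathbb E\phi'(\sqrt pZ)^2-1 .$$

The equations $\Phi_1=\Phi_2=0$ define the supersymmetric solution of [1]. Both functions are smooth up to $p=0$. To first order in $(\epsilon,p,1-t)$ they equal $\epsilon-3p$ and $2\epsilon-6p-2(1-t)$. So there is a unique solution near $(0,1)$, with $p_0=\kappa+O(\epsilon^2)$ and $t_0=1+O(\epsilon^2)$. The energy density predicted for the flat phase is
$$e_0=\mathcal R(p_0,t_0)=-\epsilon^2/12+O(\epsilon^3).$$

At this solution $\mathcal R_{pp}=\frac32+O(\epsilon)$, $\mathcal R_{pt}=O(\epsilon)$ and $\mathcal R_{tt}=-\kappa+O(\epsilon^2)$. Suppose $p=O(\epsilon)$ and $t-t_0=O(\epsilon^2)$. Then $\Phi_1(p,t)=O(\epsilon^3)$ if and only if $p-p_0=O(\epsilon^3)$, and in that case Taylor's formula gives
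$$\mathcal R(p,t)=e_0-\tfrac\kappa2(t-t_0)^2+O(\epsilon^6).\tag{2}$$

### C. The landscape at fifth order

Define the *level* $\ell$ of an energy density $e$ by
$$e=e_0+\frac{\epsilon^5}{54}\,\ell=e_0+\frac92\kappa^5\ell ,$$
and put
$$\mathcal C(\ell)=\frac8{81}-\frac{(\ell-4)^2}{108},\qquad \ell_+=4+\frac{4\sqrt6}3 .$$
The number $\ell_+$ is the larger zero of $\mathcal C$.

**Theorem 1.** *Fix $\delta>0$ and $\frac32<\ell_1<\ell_2<\ell_+$. There is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0)$, the following hold w.h.p.*

1. *The level of the global minimum is within $\delta$ of $4/5$.*
2. *The level of the highest local minimum is within $\delta$ of $\ell_+$.*
3. *The number $\mathcal N$ of local minima satisfies $\left|\frac{\log\mathcal N}{N\epsilon^6}-\frac8{81}\right|\le\delta$. All but an exponentially small fraction of them have level within $\delta$ of $4$.*
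4. *The number $\mathcal N'$ of local minima with level in $[\ell_1,\ell_2]$ satisfies $\left|\frac{\log\mathcal N'}{N\epsilon^6}-\max_{[\ell_1,\ell_2]}\mathcal C\right|\le\delta$.*

*The lower bounds in 2–4 are attained by minima lying in disjoint balls of radius $\eta\sqrt N$, on whose boundaries $E_{\rm tot}$ is higher by at least $cN$. The constants $\eta,c>0$ may depend on $\epsilon,\delta,\ell_1,\ell_2$, but not on $N$.*

## III. Complexity as an order parameter minus a relative entropy

Let $x$ have law $\mu$, with finite sixth moment and $q=\mathbb Ex^2>0$. Put $D=E_I''(x)=3x^2-a$. Call $\mu$ *stable* if some $t\in(0,1]$ satisfies
$$\mathbb E(D-t)^{-1}=t,\qquad \mathbb E(D-t)^{-2}\le1 ,\tag{3}$$
and *strictly stable* if the inequality is strict. This $t$ is unique, because $\mathbb E(D-t)^{-1}-t$ is strictly convex in $t$. For stable $\mu$ put
$$L=\tfrac12t^2+\mathbb E\log(D-t).$$

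For $m\in\{1,2\}$, let $X\in\mathbb R^m$ have law $\nu$, differential entropy $\mathcal H(\nu)$ and invertible second moment matrix $R=\mathbb EXX^T$. With $G=E_I'(X)$ taken coordinatewise, define
$$\Theta_m(\nu)=\mathcal H(\nu)-\tfrac12\log\det(2\pi R)-\tfrac12\operatorname{tr}(R^{-1}\mathbb EGG^T)+\tfrac14\operatorname{tr}\big[(R^{-1}\mathbb EXG^T)^2\big].\tag{4}$$
We set $\Theta_2=-\infty$ if $\mathbb EXG^T$ is not symmetric.

The complexity of a stable law is $\Sigma(\mu)=\Theta_1(\mu)+L$. For an unstable law we set $\Sigma=-\infty$. For a coupling $\nu$ of a stable $\mu$ with itself, put $\Sigma_2(\nu)=\Theta_2(\nu)+2L$.

**Proposition 2.** *There is $q_\epsilon>0$ such that, w.h.p., the empirical law of every local minimum lies in the weakly compact set*
$$\mathcal K=\{\mu:\ \mathbb Ex^6\le27,\ \ \mathbb Ex^4\le2\epsilon q,\ \ q\ge q_\epsilon\}.$$
*Let $\mathcal F\subset\mathcal K$ be closed and $\delta>0$. W.h.p., at most $\exp N(\sup_{\mathcal F}\Sigma+\delta)$ local minima have their empirical law in $\mathcal F$. If $\Sigma<0$ on $\mathcal F$, then w.h.p. there are none.*

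**Proposition 3.** *Let $\mu$ be strictly stable with $\Sigma(\mu)>0$. Suppose $\Sigma_2(\nu)\le2\Sigma(\mu)$ for every coupling $\nu$ of $\mu$ with itself for which $R$ is invertible. Then there are $\eta,c>0$ with the following property. For each $\delta>0$, w.h.p. there are at least $e^{N(\Sigma(\mu)-\delta)}$ disjoint balls of radius $\eta\sqrt N$, each containing a local minimum with energy density within $\delta$ of $e(\mu)$. On the boundary of each ball, $E_{\rm tot}$ exceeds its value at that minimum by at least $cN$.*

The proofs are in Sections S-I and S-II.

To use these propositions we pass to the cavity field $h=E_I'(x)-tx=bx+x^3$, so that $x=\phi'(h)$. This change of variables adds $\mathbb E\log(D-t)$ to the entropy for each coordinate. Substituting $G=h+tX$ in (4) gives
$$\Theta_m+mL=\tfrac14\operatorname{tr}\big[(R^{-1}\mathbb EXh^T-t)^2\big]-\operatorname{KL}\big(\operatorname{law}(h)\,\|\,\mathcal N(0,R)\big).\tag{5}$$

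For $m=1$, separate the scale of $h$ from its shape by writing
$$p=\mathbb Eh^2=(1+\alpha)q,\qquad \zeta=h/\sqrt p,\qquad f(\zeta)=\phi'(\sqrt p\,\zeta)/\sqrt p,\qquad K=\operatorname{KL}(\zeta\,\|\,Z).$$
Let $S=\mathbb E[\zeta f(\zeta)-f'(\zeta)]$, which vanishes when $\zeta$ is Gaussian. Then
$$\mathbb E\zeta^2=1,\qquad\mathbb Ef'(\zeta)=t,\qquad (1+\alpha)\,\mathbb Ef(\zeta)^2=1,\tag{6}$$
and stability reads $\mathbb Ef'(\zeta)^2\le1$. Formula (5) becomes
$$\Sigma=A^2-I(\alpha)-K,\qquad 2A=t\alpha+(1+\alpha)S,\qquad I(\alpha)=\tfrac12\big(\alpha-\log(1+\alpha)\big).\tag{7}$$
Here $A=\mathbb E[xh]/(2q)-t/2$ is the supersymmetry breaking order parameter of [1].

This shows where the supersymmetric solution fails. It has $\zeta=Z$ and $\alpha=0$. Since $f$ is odd and nonlinear, the Gaussian Poincaré inequality gives $\mathbb Ef'^2>\mathbb Ef^2=1$. Thus $t_0$ solves the equation in (3) but violates the inequality, and it is not the root that gives the resolvent of the Hessian.

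## IV. All local minima lie in a band of width $O(\epsilon^5)$

### A. An entropy inequality

Say that a function $\psi$ on $\mathbb R$ or $\mathbb R^2$ has *size* $\omega\le1$ if
$$|\psi(\xi)|\le C\min\{1+|\xi|^2,\ \omega(1+|\xi|)^C\}$$
for a constant $C$ independent of $\epsilon$. Write $\mathbb E_0$ and $\operatorname{Var}_0$ for the standard Gaussian mean and variance.

**Lemma 4.** *Let $\xi$ have relative entropy $K$ with respect to the standard Gaussian, and let $\psi$ have size $\omega$. There is $\theta_0>0$, depending only on $C$, such that for $|\theta|\le\theta_0$,*
$$\theta(\mathbb E\psi-\mathbb E_0\psi)\le K+\tfrac12\theta^2\operatorname{Var}_0\psi+O(|\theta|^3\omega^3).\tag{8}$$
*In particular, $\mathbb E\psi-\mathbb E_0\psi=O(\omega\sqrt K+K)$.*

*Proof.* The Gibbs variational principle gives $\theta\mathbb E\psi\le K+\log\mathbb E_0e^{\theta\psi}$. Take $\theta_0=1/(4C)$. Under the Gaussian tilted by $e^{\theta\psi}$, the $j$th absolute moment of $\psi$ is $O(\omega^j)$. Taylor expansion of the logarithm gives (8). For the last claim take $\theta=\pm\min(\theta_0,\sqrt K/\omega)$. ∎

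Suppose $p=O(\epsilon)$ and $b=1+o(1)$, and put $c_0=1/b-3p/b^4$. By (1),
$$\psi_0:=\zeta f-f'-c_0(\zeta^2-1)=-pb^{-4}H_4(\zeta)+O\big(\epsilon^2(1+|\zeta|)^6\big).$$
This function has size $\epsilon$, Gaussian mean zero, and mean $S$ under the law of $\zeta$. Hence
$$S=O(\epsilon\sqrt K+K).\tag{9}$$
Put $t_1=\mathbb E[\zeta f]=t+S$ and $\sigma^2=\mathbb E(f-t_1\zeta)^2$. By (6),
$$(1+\alpha)^{-1}=(t+S)^2+\sigma^2 .\tag{10}$$

### B. Two coordinates for a nearly Gaussian law

**Lemma 5.** *Suppose (6) holds with $p=O(\epsilon)$, $t=1+o(1)$, $\alpha=O(\epsilon^2)$ and $K=O(\epsilon^6)$. Put*
$$u=\frac{\alpha}{6\kappa^2},\qquad v=\frac S{72\kappa^4}.$$
*Then $u,v=O(1)$, both $p$ and $q$ equal $p_0+O(\epsilon^3)$, and*
$$t^2=1-6(u+1)\kappa^2+o(\epsilon^2),\qquad \mathbb Ef'^2=1-6(u-2)\kappa^2+o(\epsilon^2),\tag{11}$$
$$A^2-I(\alpha)=18\kappa^6\big(12uv-u^3-3u^2+o(1)\big),\qquad \ell=4v-u^2+o(1).\tag{12}$$

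*Proof.* By (9), $S=O(\epsilon^4)$. The function $f'-1/b$ has size $\epsilon$, so Lemma 4 gives $\Phi_1(p,t)=O(\epsilon^4)$. Thus $t$ and $t_1$ equal $c_0+O(\epsilon^2)$.

The leading terms of $f-t_1\zeta$ and $f'-t$ are therefore $-pb^{-4}H_3$ and $-3pb^{-4}H_2$, and their squares have size $\epsilon^2$. Lemma 4 gives $\sigma^2=6p^2+o(\epsilon^2)$ and $\operatorname{Var}f'=18p^2+o(\epsilon^2)$.

Now (10) gives $t=1+O(\epsilon^2)$. By the statement preceding (2), $p=p_0+O(\epsilon^3)$, and the same holds for $q=p/(1+\alpha)$. This proves (11). Applied to the supersymmetric solution, it gives $t_0=1-3\kappa^2+o(\epsilon^2)$.

Expanding (7) yields
$$A^2-I(\alpha)=\tfrac14(t^2-1)\alpha^2+\tfrac16\alpha^3+\tfrac12\alpha S+o(\epsilon^6),\tag{13}$$
which is the first formula in (12).

For the energy, note that $-x^4/4=xh/2-\phi(h)$. Hence $e(\mu)=p(t+S)/2-\mathbb E\phi(\sqrt p\zeta)$. The function $p^{-1}\phi(\sqrt p\zeta)-\psi_0/4$ is an even quadratic polynomial plus a function of size $\epsilon^2$. The polynomial has the same mean under $\mathbb E$ and $\mathbb E_0$. So Lemma 4 and (2) give
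$$e(\mu)=\mathcal R(p,t)+\tfrac14pS+O(\epsilon^6)=e_0-\tfrac92u^2\kappa^5+18v\kappa^5+o(\epsilon^5).\qquad∎$$

### C. Nonnegative complexity forces a nearly Gaussian law

**Proposition 6.** *Uniformly over $\mu\in\mathcal K$ with $\Sigma(\mu)\ge0$, we have $q=p_0+O(\epsilon^3)$ and*
$$\Sigma(\mu)\le\epsilon^6\big(\mathcal C(\ell)+o(1)\big),$$
*where $\ell$ is the level of $e(\mu)$.*

*Proof.* **Crude bounds.** From $q^2\le\mathbb Ex^4\le2\epsilon q$ we get $q\le2\epsilon$. Jensen's inequality in (3) gives $t\ge1/(b+3q)$, that is,
$$(1-t)^2/t\le3q-\epsilon .$$
So $t=1-O(\sqrt\epsilon)$ and $2A=b-t+\mathbb Ex^4/q=O(\sqrt\epsilon)$. Since $\Sigma\ge0$, formula (7) gives $K=O(\epsilon)$ and $\alpha=O(\sqrt\epsilon)$. In particular $p=O(\epsilon)$.

**The correct scales.** By Lemma 4, $\sigma^2\le\mathbb E(f-\zeta/b)^2=O(\epsilon^2+K)$. With (9) and (10), this gives
$$t^2-1=-\alpha+O(\alpha^2+\epsilon^2+K).$$
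Because $t\le1$, we obtain $\alpha\ge-O(\epsilon^2+K)$, and therefore $-\alpha^3\le-|\alpha|^3+O(\epsilon^6)+o(K)$. Substitution in (7) gives
$$0\le\Sigma=-\tfrac1{12}\alpha^3-K+O\big(\alpha^4+\alpha^2(\epsilon^2+K)+|\alpha S|+S^2\big).$$
By (9), $S^2=o(K)$, and the term containing $|\alpha S|$ is at most $K/4+o(K)+O(\epsilon^2\alpha^2)$. Hence
$$\tfrac1{24}|\alpha|^3+\tfrac12K\le O(\epsilon^2\alpha^2+\epsilon^6).$$
So $\alpha=O(\epsilon^2)$ and $K=O(\epsilon^6)$, and Lemma 5 applies.

**The constants.** Apply (8) to $\psi_0$ with $\theta=S/(24p^2)$. Since $\mathbb E_0H_4^2=24$,
$$K\ge \frac{S^2}{48p^2}-o(\epsilon^6)=108v^2\kappa^6-o(\epsilon^6).$$
Therefore
$$\Sigma\le18\kappa^6\big(W(u,v)+o(1)\big),\qquad W(u,v)=u^2(3-u)-6(v-u)^2 .\tag{14}$$
Stability and (11) give $u\ge2-o(1)$.

Since $(u,v)$ is bounded, it suffices to treat limit points. These have $d:=u-2\ge0$, $W\ge0$ and $\ell=4v-u^2$. We have
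$$W=4-3d^2-d^3-\tfrac38(4-\ell-d^2)^2=4-\tfrac38(\ell-4)^2-\tfrac34\ell d^2-d^3-\tfrac38d^4 .$$
The first form shows that $d\le1$, and then that $\ell\le0$ would imply $W\le-2$. So $\ell>0$, and the second form gives $W\le4-\frac38(\ell-4)^2$. Finally, $18\kappa^6=2\epsilon^6/81$. ∎

## V. The upper part of the band is populated in typical samples

### A. A family of strictly stable laws

Fix $u>2$ and $v\in\mathbb R$. Define
$$k(z)=\frac{z^3}{1+\epsilon z^2}-c_\epsilon z,\qquad T(z)=c_T\big(z+\tau k(z)\big),\qquad \tau=-3v\kappa^3 .$$
The constants $c_\epsilon=3+O(\epsilon)$ and $c_T>0$ are chosen so that $\mathbb E[Zk(Z)]=0$ and $\mathbb ET(Z)^2=1$. Then $k'=H_3'+O(\epsilon(1+z^4))$ and $|k'|=O(1/\epsilon)$. In particular $T'=1+O(\epsilon^2)$ uniformly.

Take $\zeta=T(Z)$ and $\alpha=6u\kappa^2$. The last two equations in (6) are an $O(\epsilon^2)$ perturbation of $\Phi_1=\Phi_2=0$, whose Jacobian is uniformly invertible. By Brouwer's theorem they have a solution $(p,t)=(p_0,t_0)+O(\epsilon^2)$. Put $F=f\circ T$, and let $\mu_{u,v}$ be the law of $\sqrt p\,F(Z)$.

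Using $\mathbb E_0k'=0$, $\mathbb E_0H_3^2=6$ and $\mathbb E_0H_3'^2=18$, we find
$$K=-\mathbb E_0\log T'=12\tau^2+o(\epsilon^6),\qquad S=\tau\,\mathbb E_0[\psi_0'k]+O(\epsilon^7)=72v\kappa^4+o(\epsilon^4).$$
Lemma 5 therefore applies, with the chosen $u$ and with $v+o(1)$. For small $\epsilon$ the law $\mu_{u,v}$ is strictly stable, and
$$\Sigma(\mu_{u,v})=18\kappa^6\big(W(u,v)+o(1)\big),\qquad \ell=4v-u^2+o(1).\tag{15}$$

**Proposition 7.** *Suppose that $u>2$, that $W(u,v)>0$, and that*
$$\Pi(r):=3(u^2+4u-1-8v)-12r-r^2+\frac{12r(v-u+1+r)^2}{1+r^2}<0\quad\text{for }0\le r\le1 .\tag{16}$$
*Then, for all small $\epsilon$, the law $\mu_{u,v}$ satisfies the hypotheses of Proposition 3.*

The rest of this section proves the proposition. We need the inequality $\Sigma_2\le2\Sigma$ exact, with no error term. Since the product coupling gives equality, our errors must vanish to second order there.

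### B. Symmetric and antisymmetric coordinates

A coupling of $\mu_{u,v}$ with itself corresponds to a pair $(z,z')$ with standard normal marginals. We may assume $\Sigma_2\ge0$. Put
$$\rho=\mathbb Ezz'\in(-1,1),\qquad r=\rho^2,\qquad \xi_\pm=\frac{z\pm z'}{\sqrt{2(1\pm\rho)}} .$$
Let $K'$ be the relative entropy of $(\xi_+,\xi_-)$ with respect to the standard Gaussian. Under $\mathbb E_0$, the pair $(z,z')$ is Gaussian with correlation $\rho$. All estimates below are uniform in the coupling.

For an odd function $g$, let $\bar g_\pm=(g(z)\pm g(z'))/(z\pm z')$. This is the average of $g'$ between $z$ and $\mp z'$. For odd $g_1,g_2$ define
$$[g_1,g_2]_\pm=\mathbb E\big[\xi_\pm^2\,\bar g_{1,\pm}\,\bar g_{2,\pm}\big].$$
In brackets, $z$ denotes the identity function.

The matrices $R$, $\mathbb Ehh^T$ and $\mathbb EXh^T$ in (5) have eigenvectors $(1,\pm1)$. Their eigenvalues are $p(1\pm\rho)$ times $[F,F]_\pm$, $[T,T]_\pm$ and $[F,T]_\pm$, respectively. The entropy of the pair of cavity fields is $\log(2\pi ep)+\frac12\log(1-r)-K'-2K$. Hence
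$$\Sigma_2=\Lambda_++\Lambda_--2K-K',\qquad \Lambda_\pm=A_\pm^2-I(\alpha_\pm)-\tfrac12\log[T,T]_\pm ,\tag{17}$$
where
$$1+\alpha_\pm=\frac{[T,T]_\pm}{[F,F]_\pm},\qquad 2A_\pm=\frac{[F,T]_\pm}{[F,F]_\pm}-t .$$

Write $F=t_1T+n$, so that $\mathbb E_0[Tn]=0$ and $\mathbb E_0n^2=\sigma^2$. Then
$$\frac1{1+\alpha_\pm}=t_1^2+\frac{2t_1[T,n]_\pm+[n,n]_\pm}{[T,T]_\pm},\qquad 2A_\pm=t\alpha_\pm+(1+\alpha_\pm)\Big(S+\frac{[T,n]_\pm}{[T,T]_\pm}\Big).\tag{18}$$

We use two facts about the brackets.

*Gaussian values.* Under $\mathbb E_0$, distinct odd Hermite polynomials are orthogonal for the brackets, and $[H_j,H_j]_\pm=j!\,(1\pm\rho^j)/(1\pm\rho)$. Thus $[z,g]_\pm=\mathbb E_0[zg]$, and $[g_1,g_2]_\pm$ differs from $\mathbb E_0[g_1g_2]$ by at most $|\rho|\,\|g_1'\|_2\|g_2'\|_2$. Also
$$[H_3,H_3]_\pm=6+6j_\pm,\qquad j_\pm=r\mp\rho .$$

*Deviations from them.* The derivatives of $n$ and $\kappa k$ are uniformly bounded. By (1), they are also $O(\epsilon)$ times a polynomial, and their sum is $O(\epsilon^2)$ times a polynomial. By Lemma 4:

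- $[z,n]_\pm$ and $[z,\kappa k]_\pm$ differ from their Gaussian values by $O(\epsilon\sqrt{K'}+K')$.
- $[z,n+\kappa k]_\pm$, $[n,n]_\pm$, $[n,\kappa k]_\pm$ and $[\kappa k,\kappa k]_\pm$ differ from theirs by $O(\epsilon^2\sqrt{K'}+K')$.

### C. Competitive couplings are nearly Gaussian

We have $\bar T_\pm\ge b\bar F_\pm>0$. With Cauchy–Schwarz, this gives
$$b\le\frac{[F,T]_\pm}{[F,F]_\pm}\le\sqrt{1+\alpha_\pm}.$$
Hence $A_\pm^2\le\frac12(\sqrt{1+\alpha_\pm}-1)^2+O(\epsilon^2)\le I(\alpha_\pm)+O(\epsilon^2)$. Since $[T,T]_\pm=1+O(\epsilon^2)$ and $\Sigma_2\ge0$, formula (17) gives $K'=O(\epsilon^2)$.

The two facts above now give
$$[T,T]_\pm=1+O(\epsilon^6+\epsilon^3\sqrt{K'}),\qquad [T,n]_\pm=O(\epsilon^4+\epsilon\sqrt{K'}),\qquad [n,n]_\pm=O(\epsilon^2).$$
By (18), $\alpha_\pm=O(\epsilon^2)$. Expanding as in (13), we get $\Lambda_\pm=O(\epsilon^6+\epsilon^3\sqrt{K'}+\epsilon^2K')$. Since $K'\le\Lambda_++\Lambda_-$, it follows that $K'=O(\epsilon^6)$. So the quantity
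$$\Omega=|\rho|+\sqrt{K'}/\kappa^3$$
is bounded.

### D. The second moment at sixth order

Define $\Delta_\pm\in\mathbb R^3$ and $w_\pm\in\mathbb R$ by
$$[T,T]_\pm=1+\kappa^6\Delta^1_\pm,\quad [T,n]_\pm=\kappa^4\Delta^2_\pm,\quad [n,n]_\pm=\sigma^2+6\kappa^2\Delta^3_\pm,\quad [z,k]_\pm=\kappa^3w_\pm .$$
The derivatives of $k$ and $-n/\kappa$ tend to $H_3'$ in Gaussian $L^2$. Expanding $T=c_T(z+\tau k)$ and using the two facts gives $w_\pm=O(\Omega)$ and
$$\Delta_\pm=\Delta_\pm^\circ+o(\Omega),\qquad \Delta^\circ_\pm=(54v^2j_\pm-6vw_\pm,\ \ 18vj_\pm-w_\pm,\ \ j_\pm).\tag{19}$$

By (17) and (18), $\Lambda_\pm=\Lambda(\Delta_\pm)$ for one analytic function $\Lambda$, and $\Lambda(0)=\Sigma+K$ exactly. The expansion (13), with $\alpha_\pm=6\kappa^2(u-\Delta^3_\pm)+O(\epsilon^4)$, shows that $\kappa^{-6}\Lambda$ converges to
$$P(\Delta)=-\tfrac12\Delta^1-54(u+1)U^2+36U^3+3U(72v+\Delta^2),\qquad U=u-\Delta^3 .$$
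Here superscripts on $\Delta$ label components. The convergence is uniform on bounded subsets of $\mathbb C^3$, so the derivatives converge too.

Call a pair $y_\pm$ *balanced* if $(1+\rho)y_++(1-\rho)y_-=0$. In that case $y_++y_-=\rho(y_--y_+)$. Because the marginals are fixed, $[g_1,g_2]_\pm-\mathbb E_0[g_1g_2]$ is always balanced. Hence so are $\Delta_\pm$, $w_\pm$, $j_\pm$ and the errors in (19).

We now replace $\kappa^{-6}\Lambda$ by $P$, and $\Delta_\pm$ by $\Delta^\circ_\pm$. Expand the resulting errors about $0$. Their linear parts gain a factor $\rho$ when summed over $\pm$, and the remaining parts are $o(\Omega^2)$. Therefore
$$\kappa^{-6}(\Sigma_2-2\Sigma+K')=P(\Delta^\circ_+)+P(\Delta^\circ_-)-2P(0)+o(\Omega^2).$$

Put $y=v-u+1+r$. Insert $U=u-r\pm\rho$, and use that $w_\pm$ is balanced. The right side becomes
$$18r\big[3(u^2+4u-1-8v)-12r-r^2-3y^2\big]-3\rho y\,(w_+-w_-)+o(\Omega^2).\tag{20}$$

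It remains to pay for the term in $w_\pm$ with the entropy $K'$. The function
$$\psi=\tfrac\kappa2\big(\xi_+^2\bar k_+-\xi_-^2\bar k_-\big)$$
has size $\epsilon$ and satisfies $\mathbb E\psi-\mathbb E_0\psi=\frac12\kappa^4(w_+-w_-)$. This difference does not change if we subtract multiples of $\xi_+^2$, $\xi_-^2$ or $zk(z)+z'k(z')$, whose means are fixed.

Modulo $1$, $\xi_\pm^2$ and an error $O(\epsilon)$ in Gaussian $L^2$, the function $\psi/\kappa$ equals
$$\tfrac{1+\rho}4H_4(\xi_+)-\tfrac{1-\rho}4H_4(\xi_-)-\tfrac{3\rho}2H_2(\xi_+)H_2(\xi_-).$$
In the same sense, $zk(z)+z'k(z')$ equals $H_4(z)+H_4(z')$. These two polynomials have variances $3+12r$ and $48(1+r^2)$, and covariance $24\rho^3$. After subtracting the projection, whose coefficients are bounded, $\psi$ still has size $\epsilon$ and
$$\operatorname{Var}_0\psi=\kappa^2\Big(3+\frac{12r}{1+r^2}+o(1)\Big).$$

Fix a small $\delta>0$, and apply (8) with $\theta=-6\rho y\kappa^2/(1-\delta)$. This gives
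$$-3\rho y(w_+-w_-)\le(1-\delta)\frac{K'}{\kappa^6}+\frac{18ry^2}{1-\delta}\Big(3+\frac{12r}{1+r^2}\Big)+o(r).$$
Combining this with (20) and $\Omega^2\le2r+2K'/\kappa^6$, we obtain
$$\Sigma_2-2\Sigma\le18\kappa^6r\,\big(\Pi(r)+O(\delta)+o(1)\big)-(\delta-o(1))K'.$$
By (16), the right side is nonpositive once $\delta$ and then $\epsilon$ are small. This proves Proposition 7. ∎

## VI. The energy of the global minimum

Let $B$ be a Brownian motion. For $X\in L^4$ depending on its path up to time $Q$, let $X_s$ be the conditional expectation given the path up to time $s$. Define
$$\mathcal G(Q,t,\gamma)=\sup_X\mathbb E\Big[XB_Q-E_I(X)+\frac t2(X^2-Q)+\frac12\int_0^Q\gamma(s)(X_s^2-s)\,ds\Big].$$
Section S-III derives the following from the Parisi formula.

**Proposition 8.** *Let $\delta>0$.*

*(a) Let $t\in\mathbb R$, and let $\gamma\ge0$ be continuous and nondecreasing. Let $\mathcal Q_0$ be a compact subset of a bounded open interval $\mathcal Q\subset(0,\infty)$. W.h.p., every $\mathbf x$ with $\langle x^2\rangle\in\mathcal Q_0$ and $\langle x^6\rangle\le27$ satisfies $E_{\rm tot}(\mathbf x)/N\ge-\sup_{Q\in\mathcal Q}\mathcal G(Q,t,\gamma)-\delta$.*

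*(b) Suppose $X$ has all moments and $\mathbb EX_s^2=s$ for $0\le s\le Q$. Then w.h.p. $\min E_{\rm tot}/N\le\mathbb E[E_I(X)-XB_Q]+\delta$.*

Take $t=1-\epsilon^2$, $\gamma(s)=18s$ and $Q=p_0+O(\epsilon^3)$, and put $g(s)=\int_s^Q\gamma=9(Q^2-s^2)$. By (2),
$$\mathcal R(Q,t)=e_0-18\kappa^5+o(\epsilon^5),\qquad \int_0^Qg^2=\frac{216}5\kappa^5+o(\epsilon^5).$$
We show that the minimal energy density is
$$\mathcal R(Q,t)+\frac12\int_0^Qg^2+o(\epsilon^5)=e_0+\frac{18}5\kappa^5+o(\epsilon^5),\tag{21}$$
which has level $4/5+o(1)$.

Write $X^0=\phi'(B_Q)=\int_0^Q\chi_s\,dB_s$, where $\chi_s=\mathbb E[\phi''(B_Q)\mid B_s]$. Since $\Phi_1(Q,t)=O(\epsilon^3)$, the mean of $\chi_s$ is $t+O(\epsilon^3)$. By (1), its variance is $18s^2+o(\epsilon^2)$. Thus, uniformly in $s$,
$$\mathbb E\chi_s^2=1-2g(s)+o(\epsilon^2).\tag{22}$$

**Lower bound.** By Propositions 2 and 6, the global minimum has $\langle x^2\rangle=p_0+O(\epsilon^3)$ w.h.p. So it suffices to bound $\mathcal G$ for such $Q$.

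The operator $\mathsf MX=\int_0^Q\gamma(s)X_s\,ds$ is self-adjoint on $L^2$, has norm at most $9Q^2$, and satisfies $\mathsf MX^0=\int g\chi\,dB$. Strong concavity gives
$$XB_Q-\tfrac b2X^2-\tfrac14X^4\le\phi(B_Q)-\tfrac b2(X-X^0)^2 .$$
Maximizing over $X-X^0$ and then using (22), we find
$$\mathcal G\le-\mathcal R(Q,t)+\frac12\int_0^Qg\,(\mathbb E\chi_s^2-1)\,ds+\frac{\|\mathsf MX^0\|_2^2}{2(b-9Q^2)}=-\mathcal R(Q,t)-\frac12\int_0^Qg^2+o(\epsilon^5).$$

**Upper bound.** Take $Q=p_0$ and $X=X^0+\int_0^Qg\,dB$. By (22), $\Gamma(s)=\mathbb EX_s^2$ satisfies $\Gamma'=1+o(\epsilon^2)$. The process $\tilde B_{\Gamma(s)}=\int_0^s\sqrt{\Gamma'}\,dB$ is a Brownian motion, and $X$ satisfies the hypothesis of (b) with respect to it. We compute
$$\mathbb E\big[E_I(X)-X\tilde B_{\Gamma(Q)}\big]=\frac{tQ}2+\mathbb E\Big[\frac b2X^2+\frac{X^4}4-XB_Q\Big]+\int_0^Q\Big[\frac t2(\Gamma'-1)-(\mathbb E\chi_s+g)(\sqrt{\Gamma'}-1)\Big]ds .$$
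The last integrand is $o(\epsilon^4)$, because $\mathbb E\chi_s+g=t+O(\epsilon^2)$. Expanding about $X^0$, the middle term is $-\mathbb E\phi(B_Q)+\frac12\int g^2+o(\epsilon^5)$. This proves (21).

## VII. The phase diagram near threshold and annealing performance

*Proof of Theorem 1.* Item 1 is (21).

The level is a continuous function on $\mathcal K$. Propositions 2 and 6 therefore give the upper bounds in items 2–4. They also bound the number of minima with $|\ell-4|\ge\delta$ by $\exp[N\epsilon^6(\frac8{81}-\frac{\delta^2}{108}+o(1))]$.

For the lower bounds, fix $\ell\in(\frac32,\ell_+)$ and put $v=1+\ell/4$. At $u=2$,
$$(1+r^2)\,\Pi(r)=33-24v+12v(v-2)r+8r^2-r^4 .$$
This polynomial is convex on $[0,1]$. Its endpoint values are $33-24v=9-6\ell$ and $12(v-2)^2-8=-81\,\mathcal C(\ell)$, and both are negative. So (16) holds at $u=2$, where also $W=\frac{81}2\mathcal C(\ell)>0$.

By continuity, both conditions persist for $u>2$ close to $2$. Propositions 7 and 3, together with (15), then produce minima with extensive barriers. Their level is as close to $\ell$, and their complexity as close to $\epsilon^6\mathcal C(\ell)$ on the scale $\epsilon^6$, as we wish. Choose $\ell$ near $\ell_+$ for item 2 and $\ell=4$ for item 3. For item 4, choose a near-maximizer of $\mathcal C$ in $(\ell_1,\ell_2)$. ∎

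The resulting picture, to leading order as $\epsilon\to0$, is as follows.

| States | Level | Energy density above the global minimum | Complexity |
|---|---|---|---|
| Global minimum | $4/5$ | $0$ | |
| Minima in the upper band | $3/2<\ell<\ell_+$ | $(\ell-\frac45)\epsilon^5/54$ | $\mathcal C(\ell)\,\epsilon^6$ |
| Typical minima | $4$ | $\frac8{135}\epsilon^5$ | $\frac8{81}\epsilon^6$ |
| Highest minima | $\ell_+$ | $(\frac8{135}+\frac{2\sqrt6}{81})\epsilon^5$ | $o(\epsilon^6)$ |

Since $|e_0|\sim\epsilon^2/12$, any protocol that ends in a local minimum at gain $-2+\epsilon$ has, w.h.p., a relative error in CIM energy of at most
$$\Big(\frac{32}{45}+\frac{8\sqrt6}{27}+o(1)\Big)\epsilon^3\approx1.44\,\epsilon^3 .$$
This holds for every initialization and schedule, even one chosen with knowledge of $J$. The highest minima attain the bound.

## VIII. Discussion

Near threshold, the supersymmetric solution of [1] gives the energy density of every local minimum correctly through fourth order in $\epsilon$. At fifth order it lies below the global minimum, and the minima spread into a band. Exponentially many minima and extensive barriers are present at every sufficiently small $\epsilon>0$. The high powers of $\epsilon$ may help explain why they were not seen in simulations.

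Three limitations remain.

- The constant $\epsilon_0$ is not explicit, and we do not claim that the theorem covers the whole interval up to $a_t$. For $\epsilon<1/2$, Proposition 3 reduces the existence of exponentially many minima to an inequality for laws on the plane, which could be examined numerically.
- Below level $3/2$ we have only an upper bound on the number of minima. There $\Pi(0)>0$ at $u=2$, which suggests replica symmetry breaking of the kind found in [3].
- The theorem describes the landscape. It does not say whether annealing from a random start is ever captured by the minima constructed here.

---

# Supplemental Material

Throughout, $\epsilon$ is fixed and $N\to\infty$.

## S-I. The first moment: proof of Proposition 2

### A. The gradient density

Fix $m\le2$ linearly independent configurations. Let the columns of $\mathsf U$ be an orthonormal basis of their span, and let $\mathsf P$ project onto its orthogonal complement. The matrices $\mathsf U^TJ\mathsf U$, $\mathsf PJ\mathsf U$ and $\mathsf PJ\mathsf P$ are independent. The first is symmetric, with density proportional to $\exp(-\frac N4\operatorname{tr}(\cdot)^2)$. The second has independent coordinates of variance $1/N$.

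Evaluate these densities at $J\mathbf x=-E_I'(\mathbf x)$ for each configuration. Up to a polynomial factor, the exponential rate is given by the last three terms of (4). For $m=2$, the gradients lie in a hyperplane, because $\mathsf U^TJ\mathsf U$ is symmetric. This is the symmetry condition following (4).

### B. The Hessian

The Hessian is $\operatorname{diag}(D)+J$. Given $J\mathbf x$, it is a bounded-rank perturbation of $\operatorname{diag}(D)+\tilde J$, with $\tilde J$ an independent copy of $J$.

Suppose the empirical law of $\mathbf x$ tends to $\mu$. By Pastur's theorem [17], the spectral distribution tends to a law $\varrho$ whose Stieltjes transform solves
$$\mathsf g(z)=\int\frac{\varrho(d\lambda)}{\lambda-z}=\mathbb E\frac1{D-z-\mathsf g(z)} .$$
Any fixed deviation from $\varrho$ in the weak topology has probability at most $e^{-cN^2}$ for large $N$ [18].

Taking imaginary parts gives $\mathbb E|D-z-\mathsf g|^{-2}\le1$, and hence $|\mathsf g|\le1$. Suppose $\varrho$ is supported in $[0,\infty)$. Letting $z\uparrow0$ along the negative axis shows that $\mu$ is stable, with $t=\mathsf g(0-)$. Moreover, for $z<0$,
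$$\int\log(\lambda-z)\,\varrho(d\lambda)=\tfrac12\mathsf g(z)^2+\mathbb E\log(D-z-\mathsf g(z)).$$
Indeed, both sides have derivative $-\mathsf g$, and their difference vanishes at $-\infty$. Thus $\int\log\lambda\,d\varrho=L$.

### C. Counting

W.h.p. $\|J\|\le2+\epsilon$. On this event, a critical point satisfies $\langle x^4\rangle\le2\epsilon\langle x^2\rangle$ and $\langle x^6\rangle\le9\langle x^2\rangle$. The latter gives $\langle x^6\rangle\le27$.

By the semicircle law, $J-a$ has at least $c_\epsilon N$ eigenvalues below $-\epsilon/2$ w.h.p., for some $c_\epsilon>0$. A positive semidefinite Hessian then requires at least $c_\epsilon N$ sites with $3x_i^2\ge\epsilon/2$. This gives $q_\epsilon$.

By the Kac–Rice formula [19], the expected number of local minima in a set, on the event $\|J\|\le2+\epsilon$, is at most the integral of the gradient density times
$$\mathbb E\big[\,|\det\nabla^2E_{\rm tot}|\ \mathbf 1\{\nabla^2E_{\rm tot}\succeq0,\ \|J\|\le2+\epsilon\}\ \big|\ \nabla E_{\rm tot}=0\big].$$
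Restrict to configurations whose empirical law lies in $\mathcal K$ and in a shrinking neighborhood of some $\mu\in\mathcal K$. The three factors are bounded as follows.

- On $\mathcal K$, moments of order at most four are continuous. Sanov's theorem with a Gaussian reference measure therefore bounds the volume exponent by $\mathcal H(\mu)$.
- The sixth moment is lower semicontinuous and enters (4) with a negative sign. So the density exponent is upper semicontinuous.
- The mean square Hessian eigenvalue is bounded. Hence $|\det|\le C^N$, and the positive part of $\log|\lambda|$ is uniformly integrable. By Section B, the determinant factor has exponent at most $L$, and exponent $-\infty$ if $\mu$ is unstable.

The total exponent is thus at most $\Sigma(\mu)$ in the limit of small neighborhoods. A finite cover of $\mathcal F$ and Markov's inequality finish the proof. ∎

## S-II. From the second moment to extensive barriers: proof of Proposition 3

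### A. A softened count

Let $\mathcal T_N$ be the set of configurations whose empirical law is within Wasserstein-6 distance $\delta_N$ of $\mu$. Let $\delta_N\to0$ so slowly that $\mu^{\otimes N}(\mathcal T_N)\to1$. The law of large numbers for the log-density of $\mu$ shows that $\mathcal T_N$ has volume at least $e^{N(\mathcal H(\mu)-o_N(1))}$.

Fix $0<\delta<\Sigma(\mu)$. With $\eta,c>0$ to be chosen independently of $\delta$, call $\mathbf x\in\mathcal T_N$ *good* if:

1. $|\nabla E_{\rm tot}(\mathbf x)|\le1$;
2. $E_{\rm tot}(\mathbf x+\mathbf d)-E_{\rm tot}(\mathbf x)-\nabla E_{\rm tot}(\mathbf x)\cdot\mathbf d\ge c|\mathbf d|^2$ for all $|\mathbf d|\le3\eta\sqrt N$;
3. $\det\nabla^2E_{\rm tot}(\mathbf x)\ge e^{N(L-\delta)}$.

Let $\varphi$ be the density of $\mathcal N(0,N^{-2}I_N)$, and define
$$\mathcal Z=\int_{\mathcal T_N}\varphi(\nabla E_{\rm tot}(\mathbf x))\,\mathbf 1\{\mathbf x\text{ is good}\}\,d\mathbf x .$$

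### B. Nearly critical points of this type are good

Fix $\mathbf x\in\mathcal T_N$, and tilt the law of $J$ by $\varphi(\nabla E_{\rm tot}(\mathbf x))$. We show that $\mathbf x$ is good with tilted probability tending to one, uniformly in $\mathbf x$.

Under the tilt, the gradient is Gaussian, with mean of norm $O(N^{-3/2})$ and covariance at most $N^{-2}I_N$. This gives condition 1. The compression of $J$ to $\mathbf x^\perp$ keeps its law.

The left side of condition 2 equals $\frac12\mathbf d^T(J+\operatorname{diag}\tilde D)\mathbf d$, where
$$\tilde D_i=-a+3x_i^2+2x_id_i+\tfrac12d_i^2 .$$
We always have $\tilde D_i\ge-a$, and $\tilde D_i\ge(1-\vartheta)D_i$ when $|d_i|\le\vartheta$. For a set $\mathcal B$ of sites, let $D^{\mathcal B}$ equal $-a$ on $\mathcal B$ and $(1-\vartheta)D$ elsewhere. It suffices to prove
$$J+\operatorname{diag}D^{\mathcal B}\succeq2c\qquad\text{whenever }|\mathcal B|\le9\eta^2N/\vartheta^2 .\tag{S1}$$

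Here $q$ denotes $\langle x^2\rangle$. For $\langle d^2\rangle=1$, write $\mathbf d=\lambda\mathbf x/\sqrt q+\mathbf d_\perp$ and $\bar\lambda=\sqrt{1-\lambda^2}$. Since $-J\mathbf x=\mathbf h+t\mathbf x-\nabla E_{\rm tot}(\mathbf x)$, condition 1 gives
$$-\frac{\mathbf d^TJ\mathbf d}N=\frac{2\lambda\langle hd\rangle}{\sqrt q}+\lambda^2\Big(t-\frac{\langle hx\rangle}q\Big)-\frac{\mathbf d_\perp^TJ\mathbf d_\perp}N+o_N(1).$$

Let $\mathbf Z$ be a standard Gaussian vector. The increments of the last Gaussian process are dominated by those of $2\bar\lambda\langle Zd_\perp\rangle$. This follows from the identity
$$2\big||\mathbf y|\mathbf y-|\mathbf y'|\mathbf y'\big|^2-\|\mathbf y\mathbf y^T-\mathbf y'\mathbf y'^T\|_F^2=(|\mathbf y|^2-|\mathbf y'|^2)^2+2(|\mathbf y||\mathbf y'|-\mathbf y\cdot\mathbf y')^2 .$$
So the Sudakov–Fernique inequality lets us make this replacement in the expected maximum.

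Now write $\langle D^{\mathcal B}d^2\rangle=t'+\langle(D^{\mathcal B}-t')d^2\rangle$ with $t'$ close to $t$, and complete the square at each site. Up to $o_N(1)$, the expected largest eigenvalue of $-J-\operatorname{diag}D^{\mathcal B}$ is at most
$$\max_{|\lambda|\le1}\left\{\lambda^2\Big[\frac1q\Big\langle\frac{h^2}{D^{\mathcal B}-t'}-hx\Big\rangle+t-t'\Big]+\bar\lambda^2\Big[\Big\langle\frac1{D^{\mathcal B}-t'}\Big\rangle-t'\Big]\right\}.$$

First take $\vartheta=0$ and $\mathcal B=\emptyset$, and average under $\mu$. At $t'=t$ the first bracket is negative, because
$$\frac{h^2}{D-t}=hx\,\frac{b+x^2}{b+3x^2}.$$
The second bracket vanishes at $t'=t$ and has negative derivative there, by strict stability. So both are at most $-6c$, for some $t'>t$ and $c>0$.

Since $h^2$ is uniformly integrable on $\mathcal T_N$, both brackets stay below $-5c$ for large $N$ when $\vartheta$ and $|\mathcal B|/N$ are small. By Gaussian concentration, (S1) then fails for a given $\mathcal B$ with probability at most $e^{-c^2N/4}$. For small $\eta$ there are at most $e^{c^2N/8}$ such sets. This gives condition 2.

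Condition 2 puts all Hessian eigenvalues above $2c$. Weak convergence of the spectrum and Section S-I.B then give condition 3. We conclude that
$$\mathbb E\mathcal Z\ge\exp N\big(\Theta_1(\mu)-o_N(1)\big).\tag{S2}$$

### C. The second moment

Adding condition 2 at two good points with the same gradient shows that they coincide or are more than $3\eta\sqrt N$ apart. So the gradient is injective on the good points of any ball of radius $\eta\sqrt N$. By a change of variables and condition 3, such a ball contributes at most $e^{-N(L-\delta)}$ to $\mathcal Z$.

Pairs with $|\mathbf x'-\mathbf x|\le\eta\sqrt N$ or $|\mathbf x'+\mathbf x|\le\eta\sqrt N$ therefore contribute at most $2e^{-N(L-\delta)}\mathbb E\mathcal Z$ to $\mathbb E\mathcal Z^2$. By (S2) and $\delta<\Sigma$, this is at most $(\mathbb E\mathcal Z)^2$ for large $N$.

For the other pairs, drop the goodness indicators. Their matrix $R$ is uniformly invertible. The mean of $\varphi(\nabla E_{\rm tot}(\mathbf x))\varphi(\nabla E_{\rm tot}(\mathbf x'))$ is the Gaussian density of Section S-I.A, with $N^{-2}I$ added to the covariance. The single degenerate direction contributes at most a polynomial factor. This factor is superexponentially small unless the symmetry condition holds in the limit.

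Every limit of the joint empirical laws is a coupling of $\mu$ with itself, and moments up to order six converge. Sanov's theorem and compactness bound the contribution of these pairs by $\exp N(\sup_\nu\Theta_2(\nu)+o_N(1))$. By hypothesis, the supremum is at most $2\Theta_1(\mu)$.

The Paley–Zygmund inequality now gives
$$\mathbb P\big(\mathcal Z\ge\tfrac12\mathbb E\mathcal Z\big)\ge e^{-N\,o_N(1)}.\tag{S3}$$

### D. Passing to typical couplings

Let $J'$ be a matrix in the event (S3). By the area formula and condition 3, some gradient value is shared by at least $e^{N(L-\delta)}\mathcal Z\ge e^{N(\Sigma-2\delta)}$ good points. The balls of radius $\eta\sqrt N$ around them are disjoint.

By conditions 1 and 2, the least energy density in each ball is $e(\mu)+o_N(1)$. On the boundary of the ball, the energy density is at least $e(\mu)+c\eta^2-o_N(1)$.

The density of $J$ is proportional to $\exp(-N\|J\|_F^2/4)$. By Gaussian concentration and (S3), for each fixed $\delta'>0$, w.h.p. $J$ is within Frobenius distance $\delta'$ of such a $J'$. Replacing $J'$ by $J$ changes the energy density on all the balls by $O(\delta')$. For small $\delta'$, each ball therefore still contains an interior minimum, at least $c\eta^2N/2$ below its boundary. Renaming $c$ and $\delta$ completes the proof. ∎

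## S-III. The Parisi formula: proof of Proposition 8

We use Lemma 2 and Theorem 2 of [14] for scalar spins. Let $\mathcal S\subset\mathbb R$ be finite, let $\beta>0$, and let $Q$ lie in the convex hull of $\{x^2:x\in\mathcal S\}$. Consider
$$\frac1{\beta N}\,\mathbb E\log\sum_{\mathbf x\in\mathcal S^N,\ |\langle x^2\rangle-Q|<\vartheta}e^{-\beta E_{\rm tot}(\mathbf x)} .$$
Those results say that its upper and lower limits as $N\to\infty$ both tend, as $\vartheta\to0$, to
$$\inf_{t,\gamma}\Big\{\Psi(0,0)-\frac{tQ}2-\frac12\int_0^Qs\gamma(s)\,ds\Big\}.\tag{S4}$$
The infimum is over $t\in\mathbb R$ and nondecreasing step functions $\gamma:[0,Q]\to[0,\beta]$. The function $\Psi$ is the Cole–Hopf solution of
$$\partial_s\Psi+\tfrac12(\Psi_{hh}+\gamma\Psi_h^2)=0,\qquad \Psi(Q,h)=\frac1\beta\log\sum_{x\in\mathcal S}e^{\beta(hx-E_I(x)+tx^2/2)} .$$

The control representation [20] states that
$$\Psi(0,0)=\sup_{Y\text{ adapted}}\mathbb E\Big[\Psi\Big(Q,\,B_Q+\int_0^Q\gamma Y_s\,ds\Big)-\frac12\int_0^Q\gamma Y_s^2\,ds\Big].$$
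Replace the terminal log-sum by a maximum over $\mathcal S$, at a cost of at most $\beta^{-1}\log|\mathcal S|$. Write this maximum as a supremum over $\mathcal S$-valued random variables $X$. For a given $X$, the best control is $Y_s=X_s$. As in [15], the expression in braces in (S4) is therefore within $\beta^{-1}\log|\mathcal S|$ of the supremum defining $\mathcal G$, restricted to $\mathcal S$-valued $X$.

*(a)* On the event $\|J\|\le3$, every configuration with $\langle x^6\rangle\le27$ can be clipped and rounded to a fixed finite grid $\mathcal S$. The changes in $\langle x^2\rangle$ and $E_{\rm tot}/N$ can be made uniformly as small as we wish. Approximate $\gamma$ by step functions, take $\beta$ large, and apply (S4) on finitely many windows of $Q$ inside $\mathcal Q$. The logarithm of a sum bounds its largest exponent, and Gaussian concentration turns the bound in mean into a bound w.h.p.

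*(b)* Clip $X$ at $\pm1/\vartheta$, round it to a grid of mesh $\vartheta$, and rescale it so that its second moment is again $Q$. The result $X'$ takes values in a set $\mathcal S$ of $O(\vartheta^{-2})$ points, and $\|X'-X\|_4=O(\vartheta)$.

Insert $X'$ in the supremum. The term containing $t$ vanishes, and the term containing $\gamma$ is $O(\beta\vartheta)$. So (S4) is at least $\mathbb E[XB_Q-E_I(X)]-O(\vartheta+\beta\vartheta)$. On the other hand, the free energy is at most $-\mathbb E\min E_{\rm tot}/N+\beta^{-1}\log|\mathcal S|$. Take $\beta=\vartheta^{-1/2}$, let $\vartheta\to0$, and use Gaussian concentration for the minimum over $\mathcal S^N$. ∎
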